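\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\smop}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Scale inflation of slice-matching operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a source measure on $\R^n$ is registered to a target by a shift and a scaling, replacing the target by its slice-matching approximation can only increase the fitted scale. So can replacing the Wasserstein distance by its sliced version. We study the factor by which the scale increases. For the sliced distance, the smallest worst-case factor that a source can have is exactly $\kappa_n=n\int_{S^{n-1}}|\theta\cdot e_1|\,du(\theta)\sim\sqrt{2n/\pi}$. It is attained by the Gaussian and by the uniform measure on a ball, and in the plane it characterizes rotation invariance. We determine the worst-case factor up to universal constants for all rotation invariant sources and all symmetric log-concave sources. When both measures are log-concave, one slice-matching step in an explicit frame recovers the Wasserstein scale up to a constant independent of the dimension. This follows from a dimension-free reverse of Gelbrich's inequality, which we derive from the Klartag--Lehec slicing theorem.
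\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Optimal transport is expensive in high dimensions, whereas on the line it amounts to sorting. Sliced Wasserstein distances and slice-matching schemes exploit this by working with one-dimensional projections \cite{PKD,Bon,TBN}. To use them in place of optimal transport, one needs to know how much the quantities of interest change.

For the distances themselves, the answer is largely negative. On a ball, the Wasserstein distance is bounded by a power of the sliced distance \cite{Bon}, but the best exponent tends to zero as the dimension grows \cite{NWS,Zig}. In this paper we consider a different quantity, the optimal scale in the registration problems of Li and Moosm\"uller \cite{LM}. They showed that slicing never decreases this scale, and they expressed the difference in terms of Wasserstein distances. We ask for the reverse comparison: (A) by what factor can slicing inflate the scale, and which sources suffer least? (B) when is the factor independent of the dimension? In contrast to the distances, the scales turn out to satisfy linear bounds, in several cases with exact constants.

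\subsection{Slice-matching maps and registration}

Let $n\ge2$. Throughout, the source $\sigma$ is absolutely continuous, the target $\mu$ is not a point mass, and both are probability measures on $\R^n$ with finite second moments. Write $\sigma^\theta$ for the image of $\sigma$ under $x\mapsto x\cdot\theta$. For $P=[\theta_1,\dots,\theta_n]\in O(n)$, the slice-matching map \cite{PKD} and the slice-matching operator \cite{LM} are
\[
T_{\sigma,\mu;P}(x)=\sum_{i=1}^n T_{\sigma^{\theta_i}}^{\mu^{\theta_i}}(x\cdot\theta_i)\,\theta_i,
\qquad \smop(\sigma,\mu,P)=(T_{\sigma,\mu;P})_\sharp\sigma,
\]
where $T_{\sigma^\theta}^{\mu^\theta}$ is the monotone transport map. Over the maps $S(x)=ax+b$ with $a>0$ and $b\in\R^n$, minimize
\[
W_2(S_\sharp\sigma,\mu),\qquad W_2(S_\sharp\sigma,\smop(\sigma,\mu,P)),\qquad SW_2(S_\sharp\sigma,\mu),
\]
and call the optimal scales $a^{W}$, $a^{P}$ and $a^{SW}$, respectively. All three minimizers match the means, so the scale determines the registration map. It is shown in \cite[Section 5 and Appendix B]{LM} that $a^{W}\le a^{P}$, and that $a^{SW}$ is the average of $a^P$ over Haar distributed $P$. We define the \emph{inflation} of a source by
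\[
K(\sigma)=\sup_\mu\frac{a^{SW}}{a^{W}}\in[1,\infty].
\]
For centered $\sigma$, this is the least $K$ such that every centered $\mu$ satisfies
\[
W_2^2(\sigma,\mu)\le \frac1K\,nSW_2^2(\sigma,\mu)+\Big(1-\frac1K\Big)\big(M_2(\sigma)+M_2(\mu)\big),
\]
where $M_2$ is the second moment. Thus $K(\sigma)$ also measures how far the inequality $nSW_2^2\le W_2^2$ can be reversed.

\subsection{Main contributions}

Our results are collected in two theorems. With $u$ the uniform probability measure on $S^{n-1}$, put
\[
\kappa_n=n\int_{S^{n-1}}|\theta\cdot e_1|\,du(\theta)=\frac{n\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+1}2)} .
\]
Then $\kappa_2=4/\pi$, $\kappa_3=3/2$, and $\kappa_n\sim\sqrt{2n/\pi}$. The symbol $\asymp$ means equality up to universal constant factors.

\begin{theorem}[Worst-case inflation: summary of Proposition \ref{prop:lower} and Theorems \ref{thm:sharp}, \ref{thm:radial}, \ref{thm:lcsource}]\label{intro:A}
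\leavevmode
\begin{enumerate}
\item Every source has $K(\sigma)\ge\kappa_n$. Equality forces $\sigma$ to be rotation invariant about its mean.
\item Equality holds for the standard Gaussian, for the uniform measure on a ball, and for every rotation invariant source in the plane. These sources also satisfy the sharp bound $a^P\le\sqrt n\,a^W$ for all $\mu$ and $P$.
\item Every rotation invariant source has $K(\sigma)\le(1+\sqrt2)\kappa_n$.
\item If $\sigma$ is symmetric and log-concave and $X\sim\sigma$, then
\[
K(\sigma)\asymp\sqrt n\,\sup_{q\ge2}\frac{\big(\int\|X\cdot\theta\|_{L^q}^2\,du(\theta)\big)^{1/2}}{\min_{v\in S^{n-1}}\|X\cdot v\|_{L^q}} .
\]
\end{enumerate}
\end{theorem}

For example, registering a radial template in the plane with $SW_2$ overestimates the scale by less than $28\%$, whatever the target. Whitening the source is no substitute for rotation invariance: the uniform measure on a cube has $K\asymp n$.

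The targets in our lower bounds lie on lines. For log-concave pairs, a mismatch of the covariance matrices $\Sigma_\sigma$ and $\Sigma_\mu$ is the only possible cause of a large inflation. Put
\[
F(\sigma,\mu)=\tr\big[(\Sigma_\sigma^{1/2}\Sigma_\mu\Sigma_\sigma^{1/2})^{1/2}\big].
\]

\begin{theorem}[Dimension-free bounds: summary of Theorem \ref{thm:gelbrich} and Corollary \ref{cor:lcpairs}]\label{intro:B}
Let $\sigma$ and $\mu$ have log-concave densities. Then
\[
a^W\asymp\frac{F(\sigma,\mu)}{\tr\Sigma_\sigma},\qquad
\frac{a^{SW}}{a^W}\asymp\frac{\sqrt{\tr\Sigma_\sigma\,\tr\Sigma_\mu}}{F(\sigma,\mu)} .
\]
There is a frame $P$, depending only on the covariances, for which $a^P\asymp a^W$. If the covariances are proportional, every frame has this property.
\end{theorem}

The upper bound $a^W\le F(\sigma,\mu)/\tr\Sigma_\sigma$ is Gelbrich's inequality \cite{Gel}, and our contribution is its reverse. It comes from a single coupling of two isotropic log-concave measures in which all pairs of corresponding slices are positively correlated, with a universal lower bound. Up to normalization, $a^W$ is the cosine of the Wasserstein angle studied by Wang and Wei \cite{WW}. For log-concave measures, this cosine is therefore determined by the covariances up to a constant.

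Two deep results enter as inputs. Theorem \ref{intro:B} rests on the solution of Bourgain's slicing problem by Klartag and Lehec \cite{KL}, which uses a bound of Guan \cite{Guan}. The Gaussian case of Theorem \ref{intro:A}(2) rests on the Gaussian isoperimetric inequality \cite{Bor,ST}, applied to level sets as in classical rearrangement theory; see \cite{Syn} for a recent vector-valued Gaussian rearrangement inequality. Parts (3) and (4) use a comparison in convex order instead.

\subsection{Structure of the paper}
Section \ref{sec:prelim} expresses the scales through maximal covariances. Section \ref{sec:sharp} identifies the least possible inflation. Section \ref{sec:convex} treats rotation invariant and log-concave sources, and Section \ref{sec:lc} treats log-concave pairs. Section \ref{sec:concl} states what remains open. The appendices contain the isoperimetric estimates and a one-dimensional lemma.

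\section{Preliminaries}\label{sec:prelim}

Let $\W_2(\R^n)$ be the probability measures with finite second moment, and $\W_{2,ac}(\R^n)$ the absolutely continuous ones. We write $E(\sigma)$ for the mean, $\Var(\sigma)=\tr\Sigma_\sigma$, and $SW_2^2(\sigma,\mu)=\int W_2^2(\sigma^\theta,\mu^\theta)\,du(\theta)$. The \emph{maximal covariance} and its sliced version are
\begin{align*}
\MC(\sigma,\mu)&=\max_{X\sim\sigma,\,Y\sim\mu}\E\big[(X-\E X)\cdot(Y-\E Y)\big],\\
\MC_S(\sigma,\mu)&=n\int_{S^{n-1}}\MC(\sigma^\theta,\mu^\theta)\,du(\theta).
\end{align*}
For $S(x)=ax+b$ with $a>0$, expanding the square gives
\[
W_2^2(S_\sharp\sigma,\mu)=\|aE(\sigma)+b-E(\mu)\|^2+a^2\Var(\sigma)+\Var(\mu)-2a\,\MC(\sigma,\mu).
\]
The same identity holds for $nSW_2^2$ with $\MC_S$ in place of $\MC$. Since $T_{\sigma,\mu;P}$ is the gradient of a convex function, it is optimal from $\sigma$ to $\smop(\sigma,\mu,P)$. The formulas of \cite{LM} therefore read
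\begin{equation}\label{eq:scales}
a^W=\frac{\MC(\sigma,\mu)}{\Var(\sigma)},\qquad
a^P=\frac{\sum_i\MC(\sigma^{\theta_i},\mu^{\theta_i})}{\Var(\sigma)},\qquad
a^{SW}=\frac{\MC_S(\sigma,\mu)}{\Var(\sigma)} .
\end{equation}
Here $\MC(\sigma,\mu)>0$, because the optimal plan is induced by a map \cite{Bre} and so is not the independent coupling. These quantities are translation invariant, and \emph{we assume from now on that $\sigma$ is centered}.

For a centered real random variable $\xi\sim\nu\in\W_2(\R)$ with quantile function $F_\nu^{-1}$, let $I_\nu(p)=\int_{1-p}^1F_\nu^{-1}(s)\,ds$. This function determines $\nu$. If $\nu$ is symmetric, then $I_\nu(p)=I_\nu(1-p)$. From $\xi\le(\xi-d)_++d$ we get
\begin{equation}\label{eq:Ibound}
I_\nu(p)\le\E(\xi-d)_++dp,\qquad d\in\R .
\end{equation}
Using the monotone coupling and $y=\int_\R(\mathbf 1_{y>t}-\mathbf 1_{0>t})\,dt$, we also get
\begin{equation}\label{eq:layer}
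\MC(\nu,\nu')=\int_\R I_\nu\big(\nu'((t,\infty))\big)\,dt,\qquad\nu'\in\W_2(\R).
\end{equation}

The scales in \eqref{eq:scales} are $W_2$-Lipschitz in $\mu$, by gluing couplings and applying Cauchy--Schwarz. Hence $K(\sigma)$ does not change if the targets are required to be absolutely continuous, or finitely supported. Suppose that $\mu=\sum_{i=1}^mp_i\delta_{y_i}$, with distinct $y_i$ and $p_i>0$. By Kantorovich duality the optimal map is then $\nabla\phi$, where
\begin{equation}\label{eq:dual}
\phi(x)=\max_i\,(x\cdot y_i-\psi_i),\qquad \MC(\sigma,\mu)=\int\phi\,d\sigma+\sum_ip_i\psi_i
\end{equation}
for suitable numbers $\psi_i$. The \emph{cells} $\Omega_i=\{x:\phi(x)=x\cdot y_i-\psi_i\}$ are closed convex polyhedra with nonempty disjoint interiors, and $\sigma(\Omega_i)=p_i$.

A random vector is \emph{isotropic} if it is centered with identity covariance. We use $G$ for a standard Gaussian vector, $B_r$ for the closed ball of radius $r$ about the origin, and $\eta$ for one coordinate of a uniform point on $S^{n-1}$. Thus $\E|\eta|=\kappa_n/n$.

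\section{The least possible inflation}\label{sec:sharp}

\subsection{Two-point targets and rigidity}
Targets with two atoms already give the optimal lower bound.

\begin{proposition}\label{prop:lower}
Let $\sigma\in\W_{2,ac}(\R^n)$. Then $K(\sigma)\ge\kappa_n$, and equality implies that $\sigma$ is rotation invariant. Moreover, $a^P\ge\sqrt n\,a^W$ for some $\mu$ and $P$.
\end{proposition}

\begin{proof}
Fix $p\in(0,1)$ and put $h_p(\theta)=I_{\sigma^\theta}(p)$. This is a positive continuous function on $S^{n-1}$. For a unit vector $v$, let $\mu=p\delta_v+(1-p)\delta_0$. Then $\MC(\sigma,\mu)=h_p(v)$. The function $\theta\mapsto\MC(\sigma^\theta,\mu^\theta)$ is even, and equals $(\theta\cdot v)h_p(\theta)$ when $\theta\cdot v\ge0$. Hence
\begin{equation}\label{eq:twopoint}
\frac{a^{SW}}{a^W}=2n\int_{S^{n-1}}(\theta\cdot v)_+\,\frac{h_p(\theta)}{h_p(v)}\,du(\theta).
\end{equation}
If $v$ minimizes $h_p$, the right side is at least $\kappa_n$. For the same $v$, a frame with $\theta_i\cdot v=n^{-1/2}$ for all $i$ gives $a^P\ge\sqrt n\,a^W$.

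Suppose that $K(\sigma)=\kappa_n$. By \eqref{eq:twopoint}, $h_p$ is constant on the hemisphere around each of its minimizers. The set of minimizers is thus open and closed, so $h_p$ is constant. Since $p$ is arbitrary, all the measures $\sigma^\theta$ coincide. The characteristic function of $\sigma$ is therefore radial.
\end{proof}

\subsection{Sources that attain the bound}
Let $\sigma$ have a radial density $f(\|x\|)$. All its slices have the same function $I=I_{\sigma^\theta}$. Define the weight
\[
w(x)=\int_{\|x\|}^\infty rf(r)\,dr .
\]
We will see that $\MC(\sigma,\mu)$ is a sum of $w$-weighted areas of interfaces between cells. The next lemma bounds such areas from below.

\begin{lemma}\label{lem:iso}
Let $\sigma$ be
\begin{enumerate}
\item[(a)] the standard Gaussian measure on $\R^n$, or
\item[(b)] the uniform measure on $B_1\subset\R^n$, or
\item[(c)] any rotation invariant measure in $\W_{2,ac}(\R^2)$.
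\end{enumerate}
Let $\Omega$ and $\Omega'$ be nonempty finite unions of full-dimensional closed convex polyhedra, with disjoint interiors and $\Omega\cup\Omega'=\R^n$. Assume that for some $\theta\in S^{n-1}$ we have $\Omega+s\theta\subset\Omega$ and $\Omega'-s\theta\subset\Omega'$ for all $s>0$. Then
\[
\int_{\Omega\cap\Omega'}w\,d\Haus^{n-1}\ge I(\sigma(\Omega)).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:iso}. The assumption involving $\theta$ is used only in case (c).
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\sigma$ be as in Lemma \ref{lem:iso}. For all $\mu\in\W_2(\R^n)$ and $P\in O(n)$,
\begin{equation}\label{eq:sharp}
\MC_S(\sigma,\mu)\le\kappa_n\,\MC(\sigma,\mu),\qquad
\sum_{k=1}^n\MC(\sigma^{\theta_k},\mu^{\theta_k})^2\le\MC(\sigma,\mu)^2 .
\end{equation}
In particular, $K(\sigma)=\kappa_n$ and $a^P\le\sqrt n\,a^W$.
\end{theorem}

\begin{proof}
We may assume that $\mu$ is finitely supported, with $\phi$ and $\Omega_i$ as in \eqref{eq:dual}. Across a common facet of $\Omega_i$ and $\Omega_j$, the normal component of $\nabla\phi$ jumps by $\|y_i-y_j\|$. The divergence theorem gives
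\[
\int_{\partial B_r}x\cdot\nabla\phi\,d\Haus^{n-1}=r\sum_{i<j}\|y_i-y_j\|\,\Haus^{n-1}(\Omega_i\cap\Omega_j\cap B_r).
\]
Multiply by $f(r)$ and integrate in $r$ to obtain
\begin{equation}\label{eq:interfaces}
\MC(\sigma,\mu)=\sum_{i<j}w_{ij}\|y_i-y_j\|,\qquad w_{ij}=\int_{\Omega_i\cap\Omega_j}w\,d\Haus^{n-1}.
\end{equation}

Fix $\theta\in S^{n-1}$ and $t\in\R$. Let $\Omega$ be the union of the cells with $y_i\cdot\theta>t$, and $\Omega'$ the union of the others. If $x\in\Omega_i$ and $x+s\theta\in\Omega_j$ with $s>0$, then $(y_j-y_i)\cdot\theta\ge0$ by convexity of $\phi$. So Lemma \ref{lem:iso} applies when both unions are nonempty, and it yields
\[
I\big(\mu^\theta((t,\infty))\big)\le\sum_{(i,j):\ y_j\cdot\theta\le t<y_i\cdot\theta}w_{ij}.
\]
If one union is empty, both sides vanish. Integrating in $t$ and using \eqref{eq:layer},
\begin{equation}\label{eq:slicebound}
0\le\MC(\sigma^\theta,\mu^\theta)\le\sum_{i<j}w_{ij}\,|(y_i-y_j)\cdot\theta| .
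\end{equation}
Averaging over $\theta$ and comparing with \eqref{eq:interfaces} gives the first inequality in \eqref{eq:sharp}. For the second, take the $\ell^2$ norm of \eqref{eq:slicebound} over $\theta_1,\dots,\theta_n$ and use the triangle inequality. The last assertions follow from \eqref{eq:scales}, Proposition \ref{prop:lower} and Cauchy--Schwarz.
\end{proof}

\begin{corollary}
The minimum of $K$ over $\W_{2,ac}(\R^n)$ is $\kappa_n$. A source in the plane satisfies $a^{SW}\le\frac4\pi a^W$ for every target if and only if it is rotation invariant about its mean.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:lower} and Theorem \ref{thm:sharp}.
\end{proof}

\section{Convex order and inflation for arbitrary targets}\label{sec:convex}

For other sources, we run slice matching backwards and average over the frame. Let $\mu$ be finitely supported, let $Y\sim\mu$, and let $U$ be uniform on $(0,1)$ and independent of $Y$. Define
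\begin{align*}
\xi_\theta&=F_{\sigma^\theta}^{-1}\Big(\mu^\theta\big((-\infty,Y\cdot\theta)\big)+U\mu^\theta\big(\{Y\cdot\theta\}\big)\Big),\\
V&=n\int_{S^{n-1}}\xi_\theta\,\theta\,du(\theta).
\end{align*}
The family $\xi_\theta$ is jointly measurable, and $(\xi_\theta,Y\cdot\theta)$ is the monotone coupling of $\sigma^\theta$ and $\mu^\theta$. Hence $V$ is centered and square integrable, and $\E[V\cdot Y]=\MC_S(\sigma,\mu)$.

Let $\mathcal F$ be the class of convex Lipschitz $C^1$ functions $\chi$ on $\R^n$ with $\chi\ge\chi(0)=0$. It is invariant under dilations of the argument.

\begin{lemma}\label{lem:order}
Let $X\sim\sigma$ and $\Lambda>0$. If $\E\chi(V)\le\E\chi(\Lambda X)$ for all $\chi\in\mathcal F$, then $a^{SW}\le\Lambda a^W$.
\end{lemma}

\begin{proof}
Since $V$ and $X$ are centered, the hypothesis extends to every convex Lipschitz function: mollify it and subtract its tangent plane at $0$. Apply this to $\phi(\cdot/\Lambda)$, with $\phi$ from \eqref{eq:dual}. We get
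\[
\Lambda^{-1}\E[V\cdot Y]\le\E\phi(V/\Lambda)+\sum_ip_i\psi_i\le\E\phi(X)+\sum_ip_i\psi_i=\MC(\sigma,\mu).\qedhere
\]
\end{proof}

\subsection{Rotation invariant sources}
The following bound needs no assumption on the radial profile beyond a finite second moment.

\begin{theorem}\label{thm:radial}
If $\sigma\in\W_{2,ac}(\R^n)$ is rotation invariant, then
\[
\kappa_n\le K(\sigma)\le(1+\sqrt2)\,\kappa_n .
\]
\end{theorem}

\begin{proof}
Let $\lambda=1+\sqrt2$ and $\chi\in\mathcal F$. By Proposition \ref{prop:lower} and Lemma \ref{lem:order}, it suffices to prove $\E\chi(V/\kappa_n)\le\E\chi(\lambda X)$. Let $R=\|X\|$ be independent of $\eta$, so that every $\xi_\theta$ has the law of $R\eta$. For $s\ge0$ put
\[
H_s(\theta)=\max_{z\in B_s}\theta\cdot\nabla\chi(z),\qquad
\bar H(s)=\int H_s\,du,\qquad \bar\chi(s)=\int\chi(s\theta)\,du(\theta).
\]
The function $\bar H$ is nonnegative and nondecreasing.

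\emph{Step 1: truncation.} Let $\xi_\theta^s=\max(-s,\min(\xi_\theta,s))$ and
\[
V_s=\frac1{\E|\eta|}\int\xi_\theta^s\,\theta\,du(\theta).
\]
Testing against unit vectors shows that $s\mapsto V_s$ is $1$-Lipschitz. It starts at $0$ and tends to $V/\kappa_n$. In particular $V_s\in B_s$, so for almost every $s$,
\[
\frac d{ds}\chi(V_s)\le\frac1{\E|\eta|}\int H_s(\sgn(\xi_\theta)\theta)\,\mathbf 1_{|\xi_\theta|>s}\,du(\theta).
\]
Integrating in $s$ and taking expectations gives
\[
\E\chi(V/\kappa_n)\le\frac1{\E|\eta|}\int_0^\infty\bar H(s)\,\Prob(R|\eta|>s)\,ds=\E\big[R\,\bar H(R\zeta)\big],
\]
where $\zeta\geq0$ is independent of $R$ and has density $Q(s)/\E|\eta|$, with $Q(s)=\Prob(|\eta|>s)$.

The function $Q$ is log-concave on $[0,\infty)$. Indeed, for $n\ge3$ the density of $|\eta|$ is proportional to the log-concave function $(1-s^2)^{(n-3)/2}$ on $[0,1]$, and for $n=2$ we have $Q(s)=\frac2\pi\arccos s$ there. Since $Q(0)=1$, it follows that $Q(s+t)\le Q(s)Q(t)$. Integrating in $t$ gives $\Prob(\zeta>s)\le Q(s)$. Therefore
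\begin{equation}\label{eq:step1}
\E\chi(V/\kappa_n)\le\E\big[R\,\bar H(R|\eta|)\big].
\end{equation}

\emph{Step 2: tangent planes.} The function
\[
\Psi(s)=\max_{z\in B_s}\big(z\cdot\nabla\chi(z)-\chi(z)\big)
\]
is continuous and nondecreasing, with $\Psi(0)=0$. Fix $r>0$. Compare $\chi(\lambda r\theta)$ with the tangent planes of $\chi$ at points of $B_s$, and average over $\theta$. This gives
\begin{equation}\label{eq:step2}
\lambda r\,\bar H(s)\le\bar\chi(\lambda r)+\Psi(s).
\end{equation}

\emph{Step 3: spherical caps.} Let $\tau>0$ be a value of $\Psi$, and let $s>0$ be the first point where it is taken. Choose $z\in B_s$ such that $y=\nabla\chi(z)$ satisfies $z\cdot y-\chi(z)=\tau$. Since $\chi\ge0$, we have $s\|y\|\ge\tau$. Whenever $r\theta\cdot y\ge s\|y\|$, it follows that
\[
\chi(\lambda r\theta)\ge\lambda r\theta\cdot y-\tau\ge(\lambda-1)\tau .
\]
Hence
\[
u\{\theta:\chi(\lambda r\theta)\ge(\lambda-1)\tau\}\ge\Prob(r\eta\ge s)=\tfrac12\Prob\big(\Psi(r|\eta|)\ge\tau\big).
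\]
For the remaining $\tau>0$, the last probability is zero. Integrating in $\tau$ yields $\E\Psi(r|\eta|)\le\frac2{\lambda-1}\bar\chi(\lambda r)$. Together with \eqref{eq:step2},
\[
r\,\E\bar H(r|\eta|)\le\frac1\lambda\Big(1+\frac2{\lambda-1}\Big)\bar\chi(\lambda r)=\bar\chi(\lambda r).
\]
Now \eqref{eq:step1} gives $\E\chi(V/\kappa_n)\le\E\bar\chi(\lambda R)=\E\chi(\lambda X)$.
\end{proof}

\subsection{Symmetric log-concave sources}
For $X\sim\sigma$ and $q\ge2$, consider the norm $N_q(v)=\|X\cdot v\|_{L^q}$, and let
\[
\alpha(\sigma)=\sup_{q\ge2}\frac{\big(\int N_q^2\,du\big)^{1/2}}{\min_{S^{n-1}}N_q}\in[1,\infty].
\]
This compares the tails of a typical slice with those of the thinnest slice.

\begin{theorem}\label{thm:lcsource}
If $\sigma$ has an even log-concave density, then $K(\sigma)\asymp\sqrt n\,\alpha(\sigma)$. The same holds if the supremum defining $K(\sigma)$ is restricted to two-point targets.
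\end{theorem}

\begin{proof}
Define $t_v(q)$ by $\Prob(|X\cdot v|>t_v(q))=e^{-q}$. By Lemma \ref{lem:tails},
\begin{equation}\label{eq:quantile}
\tfrac12N_q(v)\le t_v(q)\le eN_q(v).
\end{equation}

\emph{Upper bound.} Assume $\alpha=\alpha(\sigma)<\infty$, and put $\lambda=2e\sqrt n\,\alpha$. By Cauchy--Schwarz, $\|V\|^2\le n\int\xi_\theta^2\,du$. Minkowski's inequality in $L^{q/2}$ then gives, for every unit vector $v$ and $q\ge2$,
\[
(\E\|V\|^q)^{1/q}\le\Big(n\int N_q^2\,du\Big)^{1/2}\le\sqrt n\,\alpha N_q(v)\le e^{-1}\lambda t_v(q).
\]
By Markov's inequality, $\Prob(\|V\|\ge\lambda t_v(q))\le e^{-q}$. Letting $q$ range over $[2,\infty)$ shows that $\Prob(\|V\|\ge s)\le\Prob(\lambda|X\cdot v|\ge s)$ for $s\ge\lambda t_v(2)$. For smaller $s$ the right side is at least $e^{-2}$. By symmetry,
\begin{equation}\label{eq:tailcomp}
\Prob(\|V\|\ge s)\le2e^2\,\Prob(\lambda X\cdot v\ge s),\qquad s>0,\ v\in S^{n-1}.
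\end{equation}

Let $\chi\in\mathcal F$ be nonzero and $\tau>0$. Let $sv$, with $s>0$ and $\|v\|=1$, be a point of $\{\chi\ge\tau\}$ nearest to the origin. The open convex set $\{\chi<\tau\}$ contains the interior of $B_s$, so its supporting hyperplane at $sv$ is tangent to $B_s$. Thus
\[
\{x\cdot v\ge s\}\subset\{\chi\ge\tau\}\subset\{\|x\|\ge s\},
\]
and \eqref{eq:tailcomp} gives $\Prob(\chi(V)\ge\tau)\le2e^2\,\Prob(\chi(\lambda X)\ge\tau)$. Integrate in $\tau$, and use convexity and $\chi(0)=0$, to get
\[
\E\chi(V)\le2e^2\,\E\chi(\lambda X)\le\E\chi(2e^2\lambda X).
\]
By Lemma \ref{lem:order}, $K(\sigma)\le4e^3\sqrt n\,\alpha$.

\emph{Lower bound.} Fix $q\ge2$, let $p=e^{-q}/2$, and let $v$ minimize $N_q$ on the sphere. Lemma \ref{lem:tails} gives $pt_\theta(q)\le h_p(\theta)\le2pt_\theta(q)$. By \eqref{eq:twopoint} and \eqref{eq:quantile}, the target $p\delta_v+(1-p)\delta_0$ satisfies
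\[
\frac{a^{SW}}{a^W}\ge\frac{n\int|\theta\cdot v|N_q(\theta)\,du}{4eN_q(v)}=\frac{\E\big[|G\cdot v|\,N_q(G)\big]}{4eN_q(v)} .
\]
The conditional expectation of $N_q(G)$ given $G\cdot v$ is an even convex function of $G\cdot v$, so it is nondecreasing in $|G\cdot v|$. The last numerator is therefore at least $\sqrt{2/\pi}\,\E N_q(G)$. The first and second moments of a norm of a Gaussian vector are comparable up to a universal constant \cite[Corollary 3.2]{LT}, so $\E N_q(G)\asymp(n\int N_q^2\,du)^{1/2}$. Take the supremum over $q$.
\end{proof}

\begin{example}
For the uniform measure on $[-1,1]^n$ we have $3^{-1/2}\le N_q(\theta)\le\|\theta\|_1\le\sqrt n$ on the sphere, and $N_q(\theta)\uparrow\|\theta\|_1$ as $q\to\infty$. Hence $\kappa_n\le\alpha\le\sqrt{3n}$, and $K\asymp n$. For a product of standard Laplace distributions, $N_q(\theta)\asymp\sqrt q\,\|\theta\|+q\|\theta\|_\infty$ by \cite{GK}. Since $\int\|\theta\|_\infty^2\,du\asymp(\log n)/n$, this gives $K\asymp\sqrt{n\log n}$.
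\end{example}

\section{Dimension-free bounds for log-concave pairs}\label{sec:lc}

We use the slicing theorem of Klartag and Lehec \cite{KL} in the following form: \emph{there is a universal constant $L$ such that every isotropic log-concave density on $\R^k$, $k\ge1$, is bounded by $L^k$.} See \cite[Chapter 2]{BGVV} for its equivalence with the statement for convex bodies. Put
\[
\beta=\frac1{L\sqrt{2\pi e}},\qquad c_0=\frac{\beta^4}4 .
\]

\subsection{A reverse Gelbrich inequality}
In this subsection $n=1$ is allowed. We first couple one measure with a Gaussian. The use of the Jacobian of the Knothe--Rosenblatt map follows Talagrand \cite{Tal} and Rioul \cite{Rio}. We apply it to all initial marginals at once, which gives control in every direction.

\begin{lemma}\label{lem:knothe}
Every isotropic log-concave vector $X$ in $\R^n$ can be coupled with a standard Gaussian vector $G$ so that $\E[GX^t]=\beta I_n$.
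\end{lemma}

\begin{proof}
The matrices $\E[GX^t]$, over all couplings, form a compact convex set. By separation, it suffices to find for each matrix $M$ a coupling with $\E[G\cdot MX]\ge\beta\sum_id_i$, where $d_1\ge\dots\ge d_n$ are the singular values of $M$; note that $\sum_id_i\ge\tr M$. Orthogonal maps preserve the assumptions on $X$ and $G$, so we may take $M=\operatorname{diag}(d_1,\dots,d_n)$.

Let $f_k$ be the density of $(X_1,\dots,X_k)$, which is isotropic and log-concave. Let $\varphi_k$ be the standard Gaussian density on $\R^k$. Realize $X_i=T_i(G_1,\dots,G_i)$, where $T_i$ is, in its last variable, the increasing map from $N(0,1)$ to the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. That law has a log-concave density, so $T_i$ is $C^1$ in this variable. Gaussian integration by parts gives $\E[G_iX_i]=\E\,\partial_iT_i$. The one-dimensional changes of variables give
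\[
\prod_{i\le k}\partial_iT_i=\frac{\varphi_k(G_1,\dots,G_k)}{f_k(X_1,\dots,X_k)}\ge L^{-k}\varphi_k(G_1,\dots,G_k).
\]
By the arithmetic--geometric mean inequality and Jensen's inequality,
\[
\sum_{i\le k}\E[G_iX_i]\ge\frac kL\exp\Big(\frac1k\E\log\varphi_k(G_1,\dots,G_k)\Big)=k\beta .
\]
Multiply by $d_k-d_{k+1}\ge0$, where $d_{n+1}=0$, and sum over $k$.
\end{proof}

Gluing two such couplings along the same Gaussian is not enough, since their nonlinear parts might cancel the correlation. We glue along weakly correlated Gaussians instead. The splitting into a linear part and a higher Hermite remainder is familiar from Rietz's proof of Grothendieck's inequality \cite{Rie}.

\begin{theorem}\label{thm:gelbrich}
Any two isotropic log-concave vectors $X,X'$ in $\R^n$ can be coupled so that
\begin{equation}\label{eq:allslices}
\E\big[(X\cdot v)(X'\cdot v)\big]\ge c_0\qquad\text{for every }v\in S^{n-1}.
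\end{equation}
Consequently, all measures $\sigma,\mu$ with log-concave densities satisfy
\begin{equation}\label{eq:gelbrich}
c_0\,F(\sigma,\mu)\le\MC(\sigma,\mu)\le F(\sigma,\mu).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:knothe} implies $\beta\le1$. Let $\rho=\beta^2/2$, and let $G,G'$ be jointly Gaussian standard vectors with $\E[G'G^t]=\rho I_n$. Given $(G,G')$, draw $X$ and $X'$ independently, using the conditional laws of $X$ given $G$ and of $X'$ given $G'$ from Lemma \ref{lem:knothe}. For a unit vector $v$,
\[
\E[X\cdot v\mid G]=\beta\,G\cdot v+g(G),\qquad
\E[X'\cdot v\mid G']=\beta\,G'\cdot v+\tilde g(G').
\]
Here $g$ and $\tilde g$ contain only Hermite components of degree at least two, and their Gaussian $L^2$ norms are at most one by isotropy. By Mehler's formula, components of different degrees are uncorrelated, and the inner product in degree $k$ is multiplied by $\rho^k$. Hence
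\[
\E\big[(X\cdot v)(X'\cdot v)\big]=\rho\beta^2+\E[g(G)\tilde g(G')]\ge\rho\beta^2-\rho^2=c_0 .
\]

The upper bound in \eqref{eq:gelbrich} is Gelbrich's \cite{Gel}. For the lower bound, center both measures. Choose $O\in O(n)$ such that $D=\Sigma_\sigma^{1/2}\Sigma_\mu^{1/2}O$ is symmetric positive definite. Then $\tr D=F(\sigma,\mu)$. Write $\sigma$ and $\mu$ as the laws of $\Sigma_\sigma^{1/2}X$ and $\Sigma_\mu^{1/2}OX'$, with $X,X'$ isotropic and log-concave. Applying \eqref{eq:allslices} to the eigenvectors of $D$ gives
\[
\MC(\sigma,\mu)\ge\E[X\cdot DX']\ge c_0\tr D.\qedhere
\]
\end{proof}

\subsection{Registration in one slice-matching step}
Let $T$ be the positive definite solution of $T\Sigma_\sigma T=\Sigma_\mu$, namely
\[
T=\Sigma_\sigma^{-1/2}(\Sigma_\sigma^{1/2}\Sigma_\mu\Sigma_\sigma^{1/2})^{1/2}\Sigma_\sigma^{-1/2}.
\]
This is the optimal map between centered Gaussians with these covariances. Its eigenbasis is known in quantum information as the Fuchs--Caves measurement \cite{FC}.

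\begin{corollary}\label{cor:lcpairs}
Let $\sigma,\mu$ have log-concave densities. Then
\[
\frac{2c_0}\pi\,\frac{\sqrt{\tr\Sigma_\sigma\,\tr\Sigma_\mu}}{F(\sigma,\mu)}
\le\frac{a^{SW}}{a^W}\le
\frac1{c_0}\,\frac{\sqrt{\tr\Sigma_\sigma\,\tr\Sigma_\mu}}{F(\sigma,\mu)} .
\]
If the columns of $P\in O(n)$ are eigenvectors of $T$, then $a^W\le a^P\le a^W/c_0$. When $\Sigma_\mu$ is a multiple of $\Sigma_\sigma$, this holds for every $P$.
\end{corollary}

\begin{proof}
Let $J(x)=\sqrt{(x^t\Sigma_\sigma x)(x^t\Sigma_\mu x)}$. The one-dimensional case of \eqref{eq:gelbrich} gives
\[
c_0J(\theta)\le\MC(\sigma^\theta,\mu^\theta)\le J(\theta).
\]
By homogeneity, $n\int J\,du=\E J(G)$. We claim that
\[
\tfrac2\pi\sqrt{\tr\Sigma_\sigma\,\tr\Sigma_\mu}\le\E J(G)\le\sqrt{\tr\Sigma_\sigma\,\tr\Sigma_\mu}.
\]
The upper bound is Cauchy--Schwarz. For the lower bound, normalize both traces to one. If $\Sigma_\sigma=\sum_i\lambda_iv_iv_i^t$ is a spectral decomposition, then $\sqrt{G^t\Sigma_\sigma G}\ge\sum_i\lambda_i|G\cdot v_i|$, and likewise for $\Sigma_\mu$. It remains to note that unit vectors with $v\cdot v'=r$ satisfy
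\[
\E|G\cdot v||G\cdot v'|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi .
\]
The claim, \eqref{eq:scales} and \eqref{eq:gelbrich} prove the first assertion.

If $T\theta_i=t_i\theta_i$, then $J(\theta_i)=t_i\,\theta_i^t\Sigma_\sigma\theta_i$. Therefore
\[
\sum_i\MC(\sigma^{\theta_i},\mu^{\theta_i})\le\tr(T\Sigma_\sigma)=F(\sigma,\mu)\le\MC(\sigma,\mu)/c_0 ,
\]
which gives $a^P\le a^W/c_0$. The inequality $a^W\le a^P$ is from \cite{LM}. For proportional covariances, $T$ is a multiple of the identity.
\end{proof}

\begin{example}
Log-concavity of the target cannot be dropped, even when both measures are isotropic. Let $\sigma$ be standard Gaussian and let $\mu$ be uniform on the points $\pm\sqrt n\,e_i$. Then
\[
a^W\le n^{-1/2}\,\E\|G\|_\infty\le\sqrt{2\log(2n)/n}.
\]
Coupling each pair of slices with equal signs and independent absolute values gives $\MC(\sigma^\theta,\mu^\theta)\ge\sqrt{2/(\pi n)}\,\|\theta\|_1$. Hence $a^{SW}\ge\sqrt{2/(\pi n)}\,\kappa_n$, which tends to $2/\pi$.
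\end{example}

\section{Conclusion}\label{sec:concl}

We have bounded from above the scales that slice matching and the sliced Wasserstein distance assign in a registration problem. Against arbitrary targets, the best guarantee available to any source is exactly $\kappa_n$ for the sliced distance, and exactly $\sqrt n$ for an arbitrary frame. For log-concave pairs, $n$ one-dimensional transport problems give the Wasserstein scale up to a universal factor.

One part of the classification remains open. For $n\ge3$, we have not determined whether every rotation invariant source satisfies $K(\sigma)=\kappa_n$, that is, whether the factor $1+\sqrt2$ in Theorem \ref{thm:radial} can be removed. By Proposition \ref{prop:lower}, a positive answer would characterize rotation invariance in every dimension. We have also made no attempt to optimize $c_0$.

\appendix

\section{Proofs for Section \ref{sec:sharp}}\label{app:iso}

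\begin{proof}[Proof of Lemma \ref{lem:iso}]
Write $\Gamma=\Omega\cap\Omega'$. This is the common boundary of the two sets, and its complement is the disjoint union of their interiors.

\emph{(a) The Gaussian.} Here $w$ is the Gaussian density. If $\Phi$ is the standard normal distribution function, then $I(p)=\Phi'(\Phi^{-1}(p))$. The assertion is the Gaussian isoperimetric inequality \cite{Bor,ST}: a set of Gaussian measure $p$ has Gaussian perimeter at least $\Phi'(\Phi^{-1}(p))$.

\emph{(b) The ball.} This is a relative isoperimetric inequality of the type studied in \cite{BS}, and we include a derivation. Since $\nabla w=-xf(\|x\|)$, a half-space $H=\{x\cdot v\ge t\}$ satisfies
\[
\int_{\partial H}w\,d\Haus^{n-1}=\int_Hx\cdot v\,d\sigma=I(\sigma(H)).
\]
So it suffices to show that half-spaces minimize the weighted area at given measure.

The measure $\sigma$ is the projection of the uniform measure on $S^{n+1}\subset\R^{n+2}$, and $w(x)$ is proportional to $(1-\|x\|^2)_+$. Hence $\int_\Gamma w\,d\Haus^{n-1}$ is proportional to the area of $\Gamma\times\R^2$ inside the unit ball of $\R^{n+2}$. Let $A=(\Omega\times\R^2)\cap S^{n+1}$, which has normalized measure $\sigma(\Omega)$.

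By Crofton's formula \cite{San}, that area is proportional to the integral, over lines, of the number of intersection points in the ball. Parametrize the chords by their endpoints $z,z'\in S^{n+1}$. The invariant measure on lines has density proportional to $\cos^2\!\vartheta\,\|z-z'\|^{-(n+1)}$, where $\vartheta$ is the angle between the chord and the normal at either end, so that $\cos\vartheta=\|z-z'\|/2$. Every chord from $A$ to its complement meets $\Gamma\times\R^2$. Therefore
\[
\int_\Gamma w\,d\Haus^{n-1}\ge C_n\int_A\int_{S^{n+1}\setminus A}\|z-z'\|^{1-n}\,dz'\,dz ,
\]
with a constant $C_n>0$ for which half-spaces give equality.

The kernel is integrable and decreases with the distance. For such a kernel, the spherical rearrangement inequality \cite{BT} states that the integral over $A\times A$ is largest, at given measure, when $A$ is a cap. The integral over $A\times S^{n+1}$ depends only on the measure of $A$. So caps minimize the right side, which proves (b).

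\emph{(c) The plane.} Since $I(p)=I(1-p)$, we may exchange $\Omega$ and $\Omega'$, reversing $\theta$, and assume that $0\in\Omega'$. Let $\delta$ be the distance from $0$ to $\Omega$. We use two facts.

First, every circle $\partial B_\rho$ with $\rho>\delta$ meets $\Gamma$ at least twice. Indeed, both $\Omega$ and $\Omega'$ have interior points of norm less than $\rho$. Moving these points in the directions $\theta$ and $-\theta$, respectively, shows that the circle meets both interiors. A circle with at most one point removed is connected, so at least two of its points lie in $\Gamma$.

Second, every segment from $0$ to a point of $\Omega\cap\partial B_r$ meets $\Gamma$. If $\delta>0$, the radial projection of $\Gamma\cap B_r$ to the unit circle thus has length at least $2\pi u_r(\Omega)$, where $u_r$ is the uniform probability measure on $\partial B_r$.

In polar coordinates $(\rho,\vartheta)$ we have $\rho\ge\delta$ on $\Gamma$. By Cauchy--Schwarz, the length element of $\Gamma$ satisfies
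\[
\sqrt{d\rho^2+\rho^2d\vartheta^2}\ge\sqrt{1-\delta^2/\rho^2}\,|d\rho|+\delta\,|d\vartheta| .
\]
Integrating over $\Gamma\cap B_r$ and using the two facts, we obtain for $r>\delta$
\begin{align*}
\Haus^1(\Gamma\cap B_r)&\ge2\int_\delta^r\sqrt{1-\delta^2/\rho^2}\,d\rho+2\pi\delta\,u_r(\Omega)\\
&=2\Big(\sqrt{r^2-\delta^2}-\delta\arccos\frac\delta r\Big)+2\pi\delta\,u_r(\Omega)\\
&=2\pi\big(\E(r\eta-\delta)_++\delta\,u_r(\Omega)\big).
\end{align*}
For $r<\delta$ the last expression vanishes, so the bound holds there too.

Let $R=\|X\|$, with $X\sim\sigma$ independent of $\eta$. In the plane, $w(x)=\Prob(R\ge\|x\|)/(2\pi)$. The number $\delta$ does not depend on $r$, so averaging over $r=R$ and using \eqref{eq:Ibound} gives
\[
\int_\Gamma w\,d\Haus^1=\frac{\E\,\Haus^1(\Gamma\cap B_R)}{2\pi}\ge\E(R\eta-\delta)_++\delta\,\sigma(\Omega)\ge I(\sigma(\Omega)).\qedhere
\]
\end{proof}

\section{Other technical details}

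The following estimates are standard.

\begin{lemma}\label{lem:tails}
Let $\xi$ have an even log-concave density on $\R$, and define $t(q)$ by $\Prob(|\xi|>t(q))=e^{-q}$. For $q\ge1$,
\[
\tfrac12\|\xi\|_{L^q}\le t(q)\le e\|\xi\|_{L^q},\qquad
t(q)\le\E[\xi\mid\xi>t(q)]\le2t(q).
\]
\end{lemma}

\begin{proof}
The function $s\mapsto-\log\Prob(|\xi|>s)$ is convex and increasing where it is finite, and it vanishes at $0$. Its inverse $t$ is therefore concave with $t(0)=0$, so $t(s)\le t(q)\max(1,s/q)$. If $Z$ is a standard exponential variable, then $|\xi|$ has the law of $t(Z)$. Hence
\[
\|\xi\|_{L^q}\le t(q)\big(1+\|Z\|_{L^q}/q\big)\le2t(q).
\]
Markov's inequality gives $t(q)\le e\|\xi\|_{L^q}$. Finally, the conditional mean equals $\E\,t(q+Z)$, which lies between $t(q)$ and $(1+1/q)\,t(q)$.
\end{proof}

\end{document}
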